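\documentclass[10pt,reqno]{amsart}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathrm U}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\dv}{\mathrm d}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\one}{\mathbf 1}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C_\varepsilon}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title[A sharp limit to level repulsion]{A sharp limit to level repulsion in sums of randomly rotated diagonal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stable invariant Hermitian ensembles can be approximated by sums of $m$ independent random diagonal $N\times N$ matrices conjugated by Haar unitaries. The summands have no level repulsion, and we ask how much of it their sum acquires. We fix $N,m\ge2$ and assume that the diagonals have continuous densities which decay mildly and are positive at some constant vector. This covers all non-degenerate permutation invariant stable laws. We prove an explicit upper bound for the joint eigenvalue density and a matching local lower bound. They show that repulsion saturates at the exponent $\kappa=(m-1)(N-1)$. For instance, $k$ consecutive eigenvalues lie within distance $\varepsilon$ with probability of exact order $\varepsilon^{k-1+\min\{k(k-1),\kappa\}}$, times $\log(1/\varepsilon)$ when $k(k-1)=\kappa$. The allowance $\kappa$ is shared by all simultaneous collisions in the spectrum. Conditioned on a collision, the summands keep simple spectra below this threshold, while at and above it they degenerate according to an exact counting rule. The proof combines Knutson--Tao hives with a dimension count for tuples of Hermitian matrices.
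\end{abstract}

\maketitle

\section{Introduction}

Level repulsion is the most familiar feature of random matrix spectra. For a unitarily invariant ensemble with a bounded density it is enforced by the squared Vandermonde determinant, which is the Jacobian of diagonalisation. The non-degenerate stable invariant ensembles, classified by Kieburg and Zhang~\cite{KZ21}, are of this kind.

In~\cite{KZ23} the same authors proposed to sample these ensembles by adding $m$ diagonal stable matrices, each rotated by an independent Haar unitary, and they studied the convergence as $m\to\infty$. The eigenvalues of one summand do not repel. All repulsion in the sample is therefore created by the addition. The present work determines how much is created by a given number of summands.

\subsection{Motivation}

Split the eigenvalues $\nu_1\ge\dots\ge\nu_N$ of a random matrix into $r<N$ groups of consecutive ones, of sizes $k_1,\dots,k_r$. We write
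\begin{equation}\label{collision}
\CC:=\{\text{every group has diameter at most }\varepsilon\},\qquad E:=\sum_{i=1}^r k_i(k_i-1).
\end{equation}
For independent levels with a bounded density, the collision $\CC$ has probability of order $\varepsilon^{N-r}$. For the Gaussian unitary ensemble (GUE) the order is $\varepsilon^{N-r+E}$, which is the codimension count of von Neumann and Wigner~\cite{vNW}. Thus $E$ measures the repulsion that the collision has to overcome.

The closest earlier work on this question for sums of rotated diagonal matrices is that of Burda, Livan and Vivo~\cite{BLV}. For independent diagonal entries they expressed the joint eigenvalue density as an oscillatory integral, and they analysed it for $N=2$. The density of a small spacing $s$ then behaves like $s$ for $m=2$. For Gaussian entries they found $s^2\log(1/s)$ for $m=3$ and $s^2$ for $m\ge4$. At the other end, Che and Landon~\cite{CL} proved bulk universality for two summands as $N\to\infty$, which concerns gaps comparable to the mean spacing. For fixed $N$, generalised Minami estimates~\cite{CGK} give upper bounds with the exponent of independent levels and do not detect repulsion. We are not aware of sharp collision exponents for any $N\ge3$.

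There is a simple obstruction to full repulsion. With probability of order $t^{(m-1)(N-1)}$, all summands but one lie within distance $t$ of multiples of the identity. The sum then shows no repulsion on scales larger than $t$. Many other degenerate configurations compete with this one, since the summands may have multiple eigenvalues or common invariant subspaces on many different scales. We prove that all of them together change the density by at most a constant factor.

The results are stated in Sec.~\ref{s.pre}. Sec.~\ref{s.lower} treats the stable densities and the lower bound. The upper bound, which is the main step, is proven in Sec.~\ref{s.upper}, and collisions are analysed in Sec.~\ref{s.coll}. In Sec.~\ref{s.conc} we deduce the exact integrability of the matrix density.

\subsection{Preliminaries and results}\label{s.pre}

For a non-negative function $f$ on $\R^N$ we put $f^*(x):=\sup_{|y-x|<1}f(y)$. If $f^*$ is integrable, then $f$ is bounded, and the radius $1$ may be replaced by any other. Let $\one=(1,\dots,1)$.

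\begin{remark}[Notations and Assumptions]\label{rem:ass}\
\begin{enumerate}
\item The integers $N\ge2$ and $m\ge2$ are fixed, and $\kappa:=(m-1)(N-1)$.
\item The vectors $x_1,\dots,x_m\in\R^N$ and the Haar distributed matrices $U_1,\dots,U_m\in\U(N)$ are all independent. We study
\[
Y:=Z_1+\dots+Z_m,\qquad Z_j:=U_j\diag(x_j)U_j^\dagger .
\]
\item Each $x_j$ has a continuous, permutation invariant density $f_j$ such that $f_j^*$ is integrable and $f_j(b_j\one)>0$ for some $b_j\in\R$.
\item The density of the ordered eigenvalues $\nu_1\ge\dots\ge\nu_N$ of $Y$ is denoted by $\rho$.
\end{enumerate}
\end{remark}

No moments are required. Assumption (3) holds for identically distributed independent entries with a continuous density that is $O(|x|^{-1-\delta})$ for some $\delta>0$. By Lemma~\ref{stable} it also holds for the stable vectors of~\cite{KZ23}, for every stability exponent $\alpha\in(0,2]$, provided the support of the spectral measure spans $\R^N$. In that case $Y$ is the approximation of~\cite{KZ23} up to a scaling and a scalar shift.

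The Vandermonde factor turns out to be replaced by
\begin{equation}\label{R}
R(\nu):=\int_0^1\dv t\;t^{\kappa-1}\prod_{a<b}\frac{(\nu_a-\nu_b)^2}{(\nu_a-\nu_b)^2+t^2}.
\end{equation}

\begin{theorem}[Joint eigenvalue density]\label{thm1}
Under the assumptions of Remark~\ref{rem:ass} the following hold.
\begin{enumerate}
\item There is a function $G\ge0$ with integrable $G^*$ such that $\rho\le GR$ almost everywhere.
\item There is a $c>0$ such that $\rho(\nu)\ge cR(\nu)$ for almost every ordered $\nu$ in a neighbourhood of $(b_1+\dots+b_m)\one$. If $f_1>0$ everywhere, then any bounded set may be taken in place of this neighbourhood, with $c$ depending on the set.
\end{enumerate}
\end{theorem}

The second result gives the probability of every collision and describes how it comes about.

\begin{theorem}[Saturation of level repulsion]\label{thm2}
Under the assumptions of Remark~\ref{rem:ass}, let $\CC$, $r$ and $E$ be as in~\eqref{collision}.
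\begin{enumerate}
\item As $\varepsilon\to0$, the probability $\PP(\CC)$ is bounded above and below by positive multiples of
\[
\begin{cases}
\varepsilon^{N-r+E},&E<\kappa,\\
\varepsilon^{N-r+\kappa}\log(1/\varepsilon),&E=\kappa,\\
\varepsilon^{N-r+\kappa},&E>\kappa.
\end{cases}
\]
\item The conditional laws of $(x_1,\dots,x_m)$ given $\CC$ are tight as $\varepsilon\to0$. Let $r_j$ be the number of distinct entries of $x_j$. Under every limit law, almost surely,
\begin{equation}\label{rule}
r_1=\dots=r_m=N\quad\text{if }E<\kappa,\qquad\qquad\sum_{j=1}^m(r_j-1)=r-1\quad\text{if }E\ge\kappa.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\
\begin{enumerate}
\item A single cluster of $k$ levels is as rare as in the GUE if and only if $k(k-1)<(m-1)(N-1)$. For $N=2$ we recover the three regimes of~\cite{BLV}. For pairs of levels there is exactly one further anomalous case, namely $N=3$, $m=2$.
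\item The allowance $\kappa$ is shared by the whole spectrum. Let $N=6$ and $m=2$. A triple collision has probability of order $\varepsilon^7$. Given this collision, a disjoint pair of neighbouring levels collides with probability of order $\varepsilon$, as independent levels would. Without the conditioning the order is $\varepsilon^3$.
\item For one cluster of size $k$, the second identity in~\eqref{rule} is met as follows. Let $x_j$ have one entry of multiplicity $a_j$ and otherwise simple entries, with $\sum_j(N-a_j)=N-k$. The corresponding eigenspaces of the $Z_j$ then intersect in dimension at least $k$, whatever the $U_j$ are.
\item The constants depend on $N$, $m$ and the densities. We claim no uniformity in these.
\item The description of spectra of sums by hives is due to Knutson and Tao~\cite{KT99,KT01}. The Horn density for fixed spectra and its singularities are studied in~\cite{CZ,CMZ}, and hives with GUE boundary values in~\cite{NST}. Counting dimensions by representation type follows Crawley-Boevey~\cite{CB}, and our summation over scales is in the spirit of Weinberg's power counting~\cite{Wei}. The main new ingredient is the inequality for the faces of the hive cone in Lemma~\ref{face}.
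\end{enumerate}
\end{remark}

\subsection{Some notations}

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $N$, $m$ and the $f_j$, and $A\asymp B$ if also $B\lesssim A$. The constant $C$ may change from line to line, and $y_+:=\max(y,0)$. Spectra are listed in decreasing order. We denote the spectrum of $Z_j$ by $\lambda^j$ and also write $\lambda^0=\nu$. With $\Delta(\nu)=\prod_{a<b}(\nu_a-\nu_b)$, the density $p$ of $Y$ on $\Herm(N)$ is
\begin{equation}\label{weyl}
p(X)=c_N\,\rho(\nu)/\Delta(\nu)^2,\qquad\nu\text{ the spectrum of }X.
\end{equation}
We will use $R$ in the following dyadic form.

\begin{lemma}\label{dyadic}
Let $K_{ab}\ge0$ be integers with $\min(1,\nu_a-\nu_b)\asymp2^{-K_{ab}}$ for $a<b$. For $l\ge1$ put $E(l):=2\#\{a<b:K_{ab}\ge l\}$, and let $M:=\#\{l:E(l)=\kappa\}$. Then
\[
R(\nu)\asymp(1+M)\,2^{-\sum_{l\ge1}\min(E(l),\kappa)}.
\]
\end{lemma}

\begin{proof}
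For $t\in[2^{-i-1},2^{-i}]$ the factor of the pair $(a,b)$ in~\eqref{R} is comparable to $2^{-2(K_{ab}-i)_+}$. Hence $R(\nu)\asymp\sum_{i\ge0}2^{-i\kappa-\sum_{l>i}E(l)}$. The ratio of the $i$-th term to the previous one is $2^{E(i)-\kappa}$, and $E(\cdot)$ is non-increasing. So exactly $M+1$ terms are maximal, they have the stated size, and the others decay geometrically away from them.
\end{proof}

\section{Stable densities and the lower bound}\label{s.lower}

\begin{lemma}\label{stable}
A permutation invariant stable law on $\R^N$ whose spectral measure has a support spanning $\R^N$ satisfies assumption (3) of Remark~\ref{rem:ass}.
\end{lemma}

\begin{proof}
For $\alpha=2$ the law is a non-degenerate Gaussian. For $\alpha<2$ we use the standard splitting of the L\'evy measure at radius one. The characteristic exponent of the small jumps is smooth with polynomially bounded derivatives. Its real part is at least $c|\xi|^\alpha-C$, by the spanning condition and because the exponent of the large jumps is bounded. The small jumps thus have a Schwartz density $g$, and $f=g*\mu$ for a probability measure $\mu$. So $f$ is continuous and $f^*\le g^**\mu$ is integrable.

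Choose $y$ with $f(y)>0$. The $N!$-fold convolution of $f$ is positive at the sum of all permutations of $y$, which is a multiple of $\one$. By stability this convolution is a dilated translate of $f$, and by permutation invariance the translation is a multiple of $\one$. Hence $f$ is positive at a multiple of $\one$.
\end{proof}

\begin{remark}\label{traceless}
In the traceless case of~\cite{KZ23} the support spans the hyperplane $\one^\perp$. The same proof applies within this hyperplane. Adding independent Gaussian multiples of $\one$ to the $x_j$ then gives vectors that satisfy Remark~\ref{rem:ass}, and it changes no spacing. Theorem~\ref{thm2} therefore holds in this case too.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm1} statement (2)]
We apply~\eqref{weyl} to both $Z_1$ and $Y$ and obtain
\[
\rho(\nu)=N!\;\mathbb E\left[f_1(\mu)\frac{\Delta(\nu)^2}{\Delta(\mu)^2}\right],
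\]
where $\mu$ is the spectrum of $\diag(\nu)-Z_2-\dots-Z_m$. Let $\Omega$ be the event that, for every $j\ge2$, all entries of $x_j$ are within a small fixed $\delta$ of $b_j$. On $\Omega$ we have $|\mu_a-\nu_a+b_2+\dots+b_m|\le m\delta$. Hence $f_1(\mu)$ is bounded below for the $\nu$ under consideration.

Put $T:=\sum_{j\ge2}(\lambda^j_1-\lambda^j_N)$. Weyl's inequalities give $\mu_a-\mu_b\le\nu_a-\nu_b+T$ for $a<b$. Therefore $\rho(\nu)\ge c\,\mathbb E[\phi(T);\Omega]$, where $\phi(t)$ is the product in~\eqref{R}. Each $f_j$ is bounded below near $b_j\one$, so $\PP(\Omega,\,T\le t)\gtrsim t^\kappa$ for $t\le1$. As $\phi$ is decreasing, this yields $\mathbb E[\phi(T);\Omega]\gtrsim\int_0^1t^{\kappa-1}\phi(t)\,\dv t$.
\end{proof}

\section{Upper bound of the joint density}\label{s.upper}

We first write $\rho$ as a positive integral over a polyhedral cone. Each face of the cone carries an exponent, which we bound in subsection~\ref{s.face} with the tools of subsection~\ref{s.tuples}. The scales are summed in subsection~\ref{s.sum}.

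\subsection{Chains of hives}

Cut an equilateral triangle into $N^2$ small ones. A \emph{hive} is a real function on the vertices that vanishes at a chosen corner and satisfies the rhombus inequalities. These require, for any two adjacent small triangles, that the sum over the ends of the common edge is at least the sum over the other two vertices. The hive has boundary $(\lambda,\mu;\nu)$ if, starting at the chosen corner, its increments along two successive sides are $\lambda$ and $\mu$, and those along the third side are $\nu$. All three sequences are non-increasing, and $\sum\nu_a=\sum\lambda_a+\sum\mu_a$. We use two known facts.
\begin{itemize}
\item[(H1)] For integral $\lambda,\mu,\nu$, the number of integral hives with boundary $(\lambda,\mu;\nu)$ is the multiplicity of the irreducible $\U(N)$-module $W_\nu$ in $W_\lambda\otimes W_\mu$; see~\cite{KT99} and \cite[Theorem 7]{KT01}.
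\item[(H2)] Let $\lambda,\mu$ have distinct entries and let $U$ be Haar distributed. The spectrum of $\diag(\lambda)+U\diag(\mu)U^\dagger$ has a density on the hyperplane of fixed trace. It equals a constant depending on $N$, times $\Delta(\nu)/(\Delta(\lambda)\Delta(\mu))$, times the $\binom{N-1}2$-dimensional volume of the polytope of hives with boundary $(\lambda,\mu;\nu)$; see~\cite[Theorem 4]{KT01} and~\cite{CZ}.
\end{itemize}

Let $\HH$ be the set of chains $h=(h_2,\dots,h_m)$ of hives in which $h_j$ has boundary $(\sigma^{j-1},\lambda^j;\sigma^j)$, where $\sigma^1=\lambda^1$ and $\sigma^m=\lambda^0$. This is a full-dimensional rational polyhedral cone in a Euclidean space of dimension $mN+(m-1)\binom N2$. We regard $\lambda^0,\dots,\lambda^m$ as linear maps on this space. The kernel of $\lambda^0$ has dimension
\[
D:=(m-1)\binom{N+1}{2}.
\]
We apply (H2) successively to the partial sums of the $Z_j$. The factors $\Delta(\sigma^j)$ of the intermediate spectra cancel. Thus the joint law of the spectra of $Y,Z_1,\dots,Z_m$ is the image under $(\lambda^0,\dots,\lambda^m)$ of the probability measure
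\begin{equation}\label{law}
c_{N,m}\,w(h)\prod_{j=1}^mf_j(\lambda^j)\,\dv h\quad\text{on }\HH,\qquad w:=\frac{\Delta(\lambda^0)}{\Delta(\lambda^1)\cdots\Delta(\lambda^m)}.
\end{equation}
In particular, $\rho(\nu)$ is a constant times the integral of this density over the fibre $\{\lambda^0=\nu\}$. We write $P(\lambda)$ for the polytope of chains with prescribed $\lambda=(\lambda^0,\dots,\lambda^m)$.

\subsection{Tuples of Hermitian matrices}\label{s.tuples}

By a \emph{tuple} we mean Hermitian matrices $A_0,\dots,A_m$ with $A_0=A_1+\dots+A_m$. Every tuple is an orthogonal sum $\bigoplus_tV_t^{\oplus n_t}$ of pairwise inequivalent irreducible blocks $V_t$. Let $d_t=\dim V_t$, and let $c_j(s,t)$ be the dimension of the space of linear maps $V_s\to V_t$ that commute with $A_j$. This is the sum, over all real numbers, of the products of their multiplicities as eigenvalues of $A_j$ on $V_s$ and on $V_t$. Define
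\[
q_{st}:=(m-1)d_sd_t-\sum_{j=0}^mc_j(s,t),\qquad g_t:=1+\tfrac12q_{tt}.
\]
The next lemma collects standard facts in the form that we need. The argument for its first part is Scott's~\cite{Scott}.

\begin{lemma}\label{tuples}\
\begin{enumerate}
\item If $s\ne t$, then $q_{st}\ge0$.
\item The unitary equivalence classes of irreducible tuples with the same spectra as $V_t$ form a manifold of dimension $2g_t$. In particular $g_t\ge0$.
\item If $\lambda$ is rational and $P(\lambda)$ is not empty, then some tuple with spectra $\lambda$ satisfies $\sum_tg_t\ge\dim P(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The operators $\ad_j(X)=A_jX-XA_j$ on $\mathrm{Hom}(V_s,V_t)$ are self-adjoint, of rank $d_sd_t-c_j(s,t)$. By Schur's lemma they have no common kernel. So $X\mapsto(\ad_jX)_j$ is an injection into $\bigoplus_j\mathrm{im}\,\ad_j$, and $(X_j)_j\mapsto X_0-X_1-\dots-X_m$ maps this direct sum onto $\mathrm{Hom}(V_s,V_t)$. The composition vanishes. Hence the ranks add up to at least $2d_sd_t$, which is the claim.

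(2) The product of the $m+1$ conjugation orbits has dimension $\sum_{j=0}^m(d_t^2-c_j(t,t))$. The map $A_0-A_1-\dots-A_m$ from it to the traceless Hermitian matrices is a submersion at an irreducible tuple, because the commutant is scalar. For the same reason the projective unitary group acts freely there. Subtracting $2(d_t^2-1)$ leaves $2g_t$.

(3) After scaling, $\lambda$ is integral and $P(\lambda)$ is a lattice polytope. By (H1), the multiplicity of $W_{k\lambda^0}$ in $\bigotimes_{j\ge1}W_{k\lambda^j}$ is the number of lattice points in $kP(\lambda)$. It therefore grows like $k^{\dim P(\lambda)}$. By the Borel--Weil theorem this multiplicity is the Hilbert function of the ring of invariants that defines the geometric invariant theory quotient of the product of the orbits. That quotient thus has complex dimension $\dim P(\lambda)$. By the Kirwan--Ness theorem it is homeomorphic to the symplectic quotient, that is, to the space of equivalence classes of tuples with spectra $\lambda$; see~\cite{Knu} and~\cite[Chapter 8]{MFK}.

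The latter space is semialgebraic. It is a finite union of images, under the formation of direct sums, of products of the manifolds in (2). Semialgebraic maps do not raise dimension, so one of these products has dimension at least $2\dim P(\lambda)$.
\end{proof}

\subsection{Face estimate}\label{s.face}

Let $\Phi$ be a non-empty face of $\HH$, possibly $\HH$ itself. For $0\le j\le m$, let $\pi_j$ be the partition of $\{1,\dots,N\}$ into intervals in which $a$ and $b$ share a block if and only if $\lambda^j_a=\lambda^j_b$ on $\Phi$. Let $r_j$ be its number of blocks, and let $E_j$ be the sum of $k(k-1)$ over its block sizes $k$. We put
\begin{equation}\label{tau}
\Lambda:=\mathrm{span}(\Phi)\cap\ker\lambda^0,\qquad\tau:=D-\dim\Lambda+\tfrac12(E_0-E_1-\dots-E_m).
\end{equation}
We call $(\Lambda,\pi_0,\dots,\pi_m)$ the \emph{profile} of $\Phi$. It determines the integer $\tau$, which will be the cost of approaching $\Phi$ by one dyadic scale within a fibre of $\lambda^0$.

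\begin{lemma}\label{face}
Every face satisfies at least one of the following statements:
\begin{itemize}
\item[(a)] $\tau\ge E_0$, with equality only if $r_1=\dots=r_m=N$;
\item[(b)] $\tau\ge\kappa$, with equality only if $\sum_{j=1}^m(r_j-1)=r_0-1$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: passing to a tuple.} Take a rational point in the relative interior of $\Phi$, and intersect this relative interior with the fibre of $\lambda^0$ through the point. The resulting convex set has dimension $\dim\Lambda$. Let $Q$ be its image under $(\lambda^1,\dots,\lambda^m)$. The fibres over $Q$ have dimension $\dim\Lambda-\dim Q$, and each lies in some $P(\lambda)$. By Lemma~\ref{tuples}, every rational point of $Q$ thus gives the spectra of a tuple with $\sum_tg_t\ge\dim\Lambda-\dim Q$.

On $Q$ the vector $\lambda^j$ has exactly $r_j$ distinct values. We regard these $r_1+\dots+r_m$ values as unknowns. The \emph{type} of a tuple records the $n_t$ and the multiplicity of each eigenvalue of each $A_j$ on each $V_t$. There are finitely many types. A type imposes one affine equation on the unknowns for each $t$, namely
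\[
\sum_{j=1}^m\mathrm{Tr}(A_j|_{V_t})=\mathrm{Tr}(A_0|_{V_t}),
\]
whose right side is fixed. The rational points are dense in $Q$, so they are not covered by finitely many proper affine subspaces of its affine hull. Hence the equations of one of the types that occur hold on all of $Q$. We fix a tuple of this type.

Order the blocks in any way. Let $y_t$ be the number of unknowns that appear in the equation of $V_t$ and in no earlier one. Then $\sum_ty_t=\sum_{j\ge1}r_j$ and $\dim Q\le\sum_t(y_t-1)_+$. Consequently
\[
\dim\Lambda\le\sum_tg_t+\sum_t(y_t-1)_+ .
\]
Next, $N+E_j=\sum_{s,t}n_sn_tc_j(s,t)$ and $N^2=\sum_{s,t}n_sn_td_sd_t$. These identities give
\[
D-\frac12\sum_{j=0}^mE_j=mN+\frac12\sum_{s,t}n_sn_tq_{st}.
\]
Inserting both relations into~\eqref{tau} and using $q_{tt}=2g_t-2$, we arrive at
\begin{equation}\label{master}
\tau-E_0\ge mN-\sum_t(y_t-1)_++\sum_t\bigl[(n_t^2-1)g_t-n_t^2\bigr]+\sum_{s<t}n_sn_tq_{st}.
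\end{equation}

\emph{Step 2: no repeated block.} Suppose that all $n_t=1$. Then $N=\sum_td_t$, and~\eqref{master} gives
\[
\tau-E_0\ge\sum_t\bigl[md_t-1-(y_t-1)_+\bigr].
\]
We have $y_t\le md_t$ and $md_t\ge2$. So each bracket is non-negative and vanishes only if $y_t=md_t$. If all brackets vanish, then $\sum_{j\ge1}r_j=mN$. This is statement (a).

\emph{Step 3: a repeated block.} Suppose that some block is repeated. We put it first, so that $n_1\ge2$, and let the other one-dimensional blocks follow directly after it. For $t\ge2$ let $z_t:=q_{1t}+c_0(1,t)\ge0$. We add $E_0=\sum_{s,t}n_sn_tc_0(s,t)-N$ to~\eqref{master} and discard non-negative terms. Since $(m-1)N-\kappa=m-1$, this yields
\begin{equation}\label{split}
\tau-\kappa\ge B_1+\sum_{t\ge2}B_t+\sum_{s<t}c_0(s,t),
\end{equation}
where
\[
B_1:=m-y_1+3g_1+4\bigl(c_0(1,1)-1\bigr),\qquad B_t:=c_0(t,t)-1+2z_t-(y_t-1)_+\quad(t\ge2).
\]

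If $d_1=1$, then $y_1=m$ and $B_1=0$. Let $d=d_1\ge2$ and abbreviate $c=c_0(1,1)\ge d$. The orbit of a Hermitian $d\times d$ matrix with $\ell$ distinct eigenvalues, of multiplicities $k_i$, has dimension $\sum_ik_i(d-k_i)\ge d(\ell-1)$. Therefore
\[
d(y_1-m)\le\sum_{j=1}^m\bigl(d^2-c_j(1,1)\bigr)=2g_1+d^2+c-2 .
\]
It follows that $y_1-m\le g_1+\frac32c-1$, and so $B_1\ge\frac52c-3>0$.

For $t\ge2$, count with multiplicity the eigenvalues of $A_j|_{V_t}$ that are also eigenvalues of $A_j|_{V_1}$, and let $u$ be the sum of these counts over $j\ge1$. Then $y_t\le md_t-u$ and $\sum_{j\ge1}c_j(1,t)\le d_1u$. Hence
\[
z_t=(m-1)d_1d_t-\sum_{j=1}^mc_j(1,t)\ge d_1(y_t-d_t).
\]
As $z_t\ge0$, we obtain $y_t\le d_t+z_t$, and so $B_t\ge c_0(t,t)-d_t+z_t\ge0$. Now~\eqref{split} shows that $\tau\ge\kappa$.

\emph{Step 4: equality.} Suppose that $\tau=\kappa$ in Step 3. Then $d_1=1$, and $c_0(s,t)=0$ for $s\ne t$. For $t\ge2$ we have $c_0(t,t)=d_t$, $z_t=0$ and $(y_t-1)_+=d_t-1$. Thus $A_0$ has a simple spectrum on each block, and these spectra are disjoint. This means $r_0=1+\sum_{t\ge2}d_t$.

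We claim that $y_t=d_t$ for $t\ge2$. This is immediate if $d_t\ge2$. If $d_t=1$, then $z_t=0$ says that the scalars $A_1,\dots,A_m$ on $V_t$ differ from those on $V_1$ in exactly one position. Suppose the differing value appeared at this position on an earlier block $V_s$. That block is one-dimensional with $z_s=0$, so it would be equivalent to $V_t$, which is excluded. Hence $y_t=1$. Altogether $\sum_{j\ge1}r_j=m+\sum_{t\ge2}d_t=m+r_0-1$, which is statement (b).
\end{proof}

In particular $\tau\ge\min(E_0,\kappa)$ for every face. We call a profile \emph{extremal} if equality holds. By Lemma~\ref{face}, an extremal profile is of exactly one of two kinds:
\begin{itemize}
\item \emph{regular}: $\tau=E_0\le\kappa$ and $r_1=\dots=r_m=N$;
\item \emph{degenerate}: $\tau=\kappa\le E_0$ and $\sum_{j\ge1}(r_j-1)=r_0-1$.
\end{itemize}
The profile of $\HH$ itself is regular, with $\tau=0$. The next observation controls the logarithms.

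\begin{lemma}\label{unique}
If two faces $\Phi\subset\Phi'$ have the same $\pi_0$ and are extremal of the same kind, then they have the same profile.
\end{lemma}

\begin{proof}
Each $\pi_j(\Phi')$ refines $\pi_j(\Phi)$, and $\sum_{j\ge1}r_j$ is the same for both faces. So all partitions agree. Since $\tau$ agrees as well, the nested spaces $\Lambda$ have equal dimension.
\end{proof}

\subsection{Summation over scales}\label{s.sum}

Consider the finite family of linear forms $\varphi$ that consists of the rhombus forms defining $\HH$ and the differences $\lambda^j_a-\lambda^j_b$ with $a<b$ and $0\le j\le m$. All of them are non-negative on $\HH$ and positive in its interior. For an interior point $h$ and an integer $l\ge1$, let $\Phi_l(h)$ be the face on which all forms with $\varphi(h)\le2^{-l}$ vanish. These faces increase with $l$ and are eventually equal to $\HH$.

Hoffman's error bound~\cite{Hof} says that the distance to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation. Thus
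\begin{equation}\label{hoffman}
\mathrm{dist}(h,\Phi_l(h))\le C2^{-l}.
\end{equation}
Let $K_\varphi$ be the number of $l$ for which $\varphi$ vanishes on $\Phi_l(h)$. By~\eqref{hoffman} and the definition of $\Phi_l(h)$,
\begin{equation}\label{size}
\min(1,\varphi(h))\asymp2^{-K_\varphi}.
\end{equation}
The \emph{history} of $h$ is the sequence $\omega=(\omega_l)_{l\ge1}$ of the profiles of the faces $\Phi_l(h)$. We refer to $l$ as time. By monotonicity, each profile occupies an interval of times.

We factorise $w=w_-w_+$, where $w_-$ and $w_+$ arise from~\eqref{law} on replacing each difference $\varphi$ by $\min(1,\varphi)$ and $\max(1,\varphi)$, respectively. Note that $w_+$ changes by a bounded factor over bounded distances.

\begin{lemma}\label{local}
Let $B$ be any closed unit ball, and let $S_\omega$ be the set of interior points of $\HH$ in $B$ with history $\omega$. Uniformly in $B$, $\omega$ and $\nu$,
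\begin{equation}\label{cells}
\int_{S_\omega\cap\{\lambda^0=\nu\}}w_-\lesssim2^{-\sum_l\tau(\omega_l)},\qquad\qquad\int_{S_\omega}w_-\lesssim2^{-\sum_l[\tau(\omega_l)+N-r_0(\omega_l)]}.
\end{equation}
Moreover, the sum over $\omega$ of the first integral is $\lesssim R(\nu)$.
\end{lemma}

\begin{proof}
By~\eqref{size}, on $S_\omega$ we have
\begin{equation}\label{weight}
w_-\asymp2^{-\frac12\sum_l(E_0-E_1-\dots-E_m)(\omega_l)}.
\end{equation}
To bound the volume, let $\Lambda_1\subset\Lambda_2\subset\dots$ be the subspaces in $\omega$. They change at most $D$ times. Split $S_\omega\cap\{\lambda^0=\nu\}$ into boundedly many pieces according to the faces $\Phi_l(h)$ at the times $l$ with $\Lambda_l\ne\Lambda_{l+1}$.

Let $l$ be such a time, and let $v$ be the difference of two points in one piece. Then $v\in\ker\lambda^0$, and by~\eqref{hoffman} its distance to $\mathrm{span}(\Phi_l)$ is $\lesssim2^{-l}$. This distance defines a norm on $\ker\lambda^0/\Lambda_l$. There are finitely many faces, so also $\mathrm{dist}(v,\Lambda_l)\lesssim2^{-l}$. Take an orthonormal basis of $\ker\lambda^0$ adapted to the flag $(\Lambda_l)_l$. In the direction of a basis vector in $\Lambda_{l+1}\ominus\Lambda_l$ the piece has width $\lesssim2^{-l}$, and in the directions of $\Lambda_1$ it has width at most $2$. Its volume is therefore $\lesssim2^{-\sum_l(D-\dim\Lambda_l)}$. Together with~\eqref{weight} this is the first bound in~\eqref{cells}.

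Applying~\eqref{size} to the consecutive differences of $\lambda^0$ shows that $\lambda^0(S_\omega)$ has volume $\lesssim2^{-\sum_l(N-r_0(\omega_l))}$. This gives the second bound.

It remains to sum over the histories that occur in the fibre. By~\eqref{size}, the point $\nu$ determines the numbers $K_\varphi$ of the differences of $\lambda^0$ up to bounded errors. So there are boundedly many possible sequences $(\pi_0(\omega_l))_l$. There are also boundedly many possible lists of distinct profiles. Fix one such sequence and one list. Put $E(l)=E_0(\omega_l)$, and let $M$ be as in Lemma~\ref{dyadic}.

A history is now given by the durations of the profiles in the list, and the total duration belonging to each $\pi_0$ is prescribed. By Lemma~\ref{unique}, the list contains at most one extremal profile for each $\pi_0$ with $E_0\ne\kappa$. At most one of the nested partitions $\pi_0$ has $E_0=\kappa$. It has at most two extremal profiles and total duration $M$. Hence the durations of the non-extremal profiles determine the history up to at most $1+M$ choices.

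At each non-extremal time, $\tau$ exceeds $\min(E_0,\kappa)$ by at least one. The sums over the non-extremal durations are thus convergent geometric series, and the total is
\[
\lesssim(1+M)\,2^{-\sum_l\min(E(l),\kappa)}\asymp R(\nu)
\]
by Lemma~\ref{dyadic}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1} statement (1)}

\begin{proof}
Let $\{h^{(i)}\}$ be a maximal subset of $\HH$ with mutual distances at least one. The closed unit balls $B^{(i)}$ around these points cover $\HH$. Put
\[
\Gamma_i:=\sup_{B^{(i)}\cap\HH}\;w_+\prod_{j=1}^mf_j(\lambda^j).
\]
The boundary of $\HH$ is a null set in almost every fibre of $\lambda^0$. So~\eqref{law} and Lemma~\ref{local} give $\rho\le GR$ almost everywhere, where
\[
G(\nu):=C\sum_{i:\,|\nu-\lambda^0(h^{(i)})|\le C}\Gamma_i .
\]
The function $G^*$ is integrable once we show that
\begin{equation}\label{summable}
\sum_i\Gamma_i<\infty .
\end{equation}
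Fix an open ball $B_0\subset\HH$ of radius $1/2$ on which all forms $\varphi$ are at least one. The translates $h^{(i)}+B_0$ are disjoint subsets of $\HH$, and $w=w_+$ on them. Let $F_j(x):=\sup_{|y-x|<C}f_j(y)$ with $C$ large. This function is integrable and permutation invariant, and $\Gamma_i\lesssim w\prod_jF_j(\lambda^j)$ on $h^{(i)}+B_0$. Hence
\[
\sum_i\Gamma_i\lesssim\int_\HH w\prod_{j=1}^mF_j(\lambda^j)\,\dv h=\frac1{c_{N,m}}\prod_{j=1}^m\|F_j\|_1 .
\]
The last equality holds because~\eqref{law} is a probability measure for the densities $F_j/\|F_j\|_1$ as well.
\end{proof}

\section{Proof of Theorem~\ref{thm2}}\label{s.coll}

\begin{proof}[Proof of statement (1)]
On $\CC$ we keep in~\eqref{R} only the $E/2$ pairs that lie in a common group. This gives
\[
R(\nu)\le J(\varepsilon):=\int_0^1t^{\kappa-1}\min(1,\varepsilon/t)^E\,\dv t .
\]
For small $\varepsilon$, the integral $J(\varepsilon)$ is comparable to $\varepsilon^E$, $\varepsilon^\kappa\log(1/\varepsilon)$ or $\varepsilon^\kappa$ in the three cases. Since $G^*$ is integrable, the integral of $G$ over $\CC$ is $\lesssim\varepsilon^{N-r}$. This proves the upper bound.

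For the lower bound we integrate over the following part of the neighbourhood in Theorem~\ref{thm1}. The consecutive gaps inside the groups lie in $[\varepsilon/2N,\varepsilon/N]$, and the gaps between the groups lie in $[\delta,2\delta]$ for a small fixed $\delta$. This set has volume $\asymp\varepsilon^{N-r}$, and $R\asymp J(\varepsilon)$ on it.
\end{proof}

\begin{proof}[Proof of statement (2)]
The $x_j$ are uniformly permuted versions of the $\lambda^j$, so we may work with a random chain $h$ of law~\eqref{law}. Let $\pi$ be the partition into the given groups, and put
\[
K:=\lfloor\log_2(1/\varepsilon)\rfloor,\qquad\gamma:=N-r+\min(E,\kappa),\qquad\theta:=\tau+N-r_0 .
\]
On $\CC$, the partition $\pi_0(\omega_l)$ is equal to or coarser than $\pi$ for $l\le K$. By Lemma~\ref{face} we then have $\theta(\omega_l)\ge\gamma$, with equality only if $\omega_l$ is extremal with $\pi_0=\pi$. For $l>K$ we have $\theta(\omega_l)\ge0$, and by Lemma~\ref{unique} equality holds only for the profile of $\HH$. Call a time \emph{good} if equality holds and \emph{bad} otherwise.

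By~\eqref{cells}, a history with $b$ bad times contributes $\lesssim\Gamma_i2^{-\gamma K-b}$ to $\PP(\CC,\,h\in B^{(i)})$. We count these histories. There are at most $C(1+b)^C$ ways to choose the list of profiles and the number of bad times of each profile in $[1,K]$ and in $(K,\infty)$. If $E\ne\kappa$, these data determine the history, by Lemma~\ref{unique}. If $E=\kappa$, we must also choose the number $b'\le K$ of good times with a degenerate profile. Dividing by the lower bound in statement (1), we find
\begin{equation}\label{cond}
\PP\bigl(h\in B^{(i)},\ \text{exactly $b$ bad times}\bigm|\CC\bigr)\lesssim\Gamma_i(1+b)^C2^{-b}.
\end{equation}
If $E=\kappa$ and $b'$ is prescribed too, the right side gains a factor $1/K$. Tightness follows from~\eqref{cond} and~\eqref{summable}.

Now fix $l$, let $K\ge2l$, and suppose $b<l$. Then both $[1,l]$ and $[l,K]$ contain a good time. If $E\ne\kappa$, these two times have the same profile, which by monotonicity is also $\omega_l$. It is regular for $E<\kappa$ and degenerate for $E>\kappa$.

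If $E=\kappa$, the event $b'<l$ has conditional probability $\lesssim l/K$. Outside this event a degenerate profile occurs at a good time not earlier than $l$. A regular profile cannot precede a degenerate one, since the $r_j$ never decrease. So the good time in $[1,l]$ has the same degenerate profile, and so does the time $l$. In all cases we conclude that
\begin{equation}\label{eta}
\limsup_{\varepsilon\to0}\,\PP\bigl(r_1(\omega_l),\dots,r_m(\omega_l)\text{ violate~\eqref{rule}}\bigm|\CC\bigr)\lesssim\sum_{b\ge l}(1+b)^C2^{-b}.
\end{equation}

By~\eqref{hoffman} there is a constant $C_0\ge1$ such that a form with $\varphi(h)>C_02^{-l}$ does not vanish on $\Phi_l(h)$. Let $O_l$ be the set of ordered spectra $(\lambda^1,\dots,\lambda^m)$ with two properties: no consecutive gap lies in $[2^{-l},C_02^{-l}]$, and the numbers $1+\#\{a:\lambda^j_a-\lambda^j_{a+1}>C_02^{-l}\}$ violate~\eqref{rule}. This set is relatively open, and on it these numbers are the $r_j(\omega_l)$. By~\eqref{eta} and the portmanteau theorem, the mass of $O_l$ under any limit law tends to zero as $l\to\infty$. A point that violates~\eqref{rule} belongs to $O_l$ for all large $l$. By Fatou's lemma such points form a null set.
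\end{proof}

\section{Concluding remarks}\label{s.conc}

Each additional summand raises the allowance for repulsion by $N-1$, while the collision of all levels requires $E=N(N-1)$. The last trace of the diagonal building blocks thus disappears from the collision exponents at $m=N+2$. The same comparison settles the integrability of the matrix density.

\begin{corollary}\label{cor}
Under the assumptions of Remark~\ref{rem:ass}, the density $p$ of $Y$ is essentially bounded if and only if $m\ge N+2$. For $1\le\beta<\infty$, it belongs to $L^\beta(\Herm(N))$ if and only if $\beta(N+1-m)<N+1$.
\end{corollary}

\begin{proof}
The ratio $R/\Delta^2$ is at most $\int_0^1t^{\kappa-N(N-1)-1}\dv t$, and it tends to this value as all gaps tend to zero. The integral is finite exactly when $m\ge N+2$. The first claim thus follows from~\eqref{weyl} and Theorem~\ref{thm1}.

The integral of $p^\beta$ is a constant times $\int\rho^\beta\Delta^{2-2\beta}\dv\nu$. The suprema of $G^\beta$ over the unit lattice cubes are summable, so for finiteness it suffices to bound the integral of $R^\beta\Delta^{2-2\beta}$ uniformly over such cubes. We decompose a cube according to the dyadic sizes of the consecutive gaps. Let $r(l)$ and $E(l)$ belong to the partition generated by the consecutive gaps of size at most $2^{-l}$. By Lemma~\ref{dyadic}, a dyadic cell contributes
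\[
\lesssim(1+M)^\beta\,2^{-\sum_l[N-r(l)+E(l)-\beta(E(l)-\kappa)_+]}.
\]
For every partition we have $E\le N(N-r)$ and $E\le N(N-1)$. Hence $N-r+E\ge E(N+1)/N$ and $E-\kappa\le E(N+1-m)/N$. If $\beta(N+1-m)<N+1$, each bracket with $r(l)<N$ is therefore positive, and the sum over the cells converges.

Conversely, let $\beta(N+1-m)\ge N+1$. Near $(b_1+\dots+b_m)\one$, the cell in which all consecutive gaps are of size $2^{-K}$ contributes $\gtrsim2^{-K(N-1)[N+1-\beta(N+1-m)]}\ge1$ for every large $K$. So the integral diverges.
\end{proof}

This calls for a correction of~\cite[Theorem 2]{KZ23}. That theorem asserts, for every $m\ge1$, that the density of the normalised sum is bounded and lies within $C/m$ of the stable density in the supremum norm. Neither assertion can hold for $m\le N+1$. For $m=1$ the density is proportional to $f_1/\Delta^2$, and for $2\le m\le N+1$ it is unbounded by Corollary~\ref{cor}. By Remark~\ref{traceless}, the same is true in the traceless case. Our results raise no objection to the rate $1/m$ for large $m$.

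Two questions are left open. For real symmetric matrices the argument of Sec.~\ref{s.lower} carries over, but we have no substitute for (H2) and hence no matching upper bound. It would also be interesting to follow the constants as $N\to\infty$, and so to find the scale below which clusters of about $\sqrt{(m-1)N}$ levels depart from GUE statistics.

\end{document}
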